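\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\A{\mathcal{A}}
\renewcommand\S{\mathcal{S}}
\newcommand\KL{\mathtt{KL}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand\ebias{\varepsilon_{\mathrm{bias}}}
\newcommand\estat{\varepsilon_{\mathrm{stat}}}

\title{A Short Proof of Linear Convergence for Natural Policy Gradient with Log-linear Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Alfano and Rebeschini: with geometrically increasing step sizes, unregularized natural policy gradient over log-linear policies converges linearly, up to a floor set by the statistical and bias errors. We compare each new iterate with a state-dependent mixture of the previous iterate and the optimal policy. For the right mixing weight, the deviation from linear convergence is exactly the expectation of one inner product, which the nonnegativity of the KL divergence and the Cauchy--Schwarz inequality bound at once. The proof needs no policy improvement lemma and no control of the errors under the visitation distribution of the optimal policy. It therefore gives the theorem under fewer assumptions, and it also lowers the constant in the error floor from $2$ to $\sqrt2$.
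\end{abstract}

\section{Introduction}
In reinforcement learning, an agent learns from its interactions with an environment how to act so as to collect high rewards. Policy optimization methods approach this task by repeatedly adjusting the parameters of a policy. Among them, natural policy gradient (NPG) \citep{kakade2001} is the prototype of several algorithms used in practice, and its convergence proofs serve as templates for theirs.

In the tabular case, \citet{agarwal2021} proved a sublinear rate for NPG with a constant step size, and \citet{xiao2022} proved a linear rate for step sizes that grow geometrically. Large state spaces call for function approximation, where Q-functions are known only up to a mean-square error. For log-linear policies, \citet{alfano2022} and, concurrently, \citet{yuan2023} showed that the linear rate survives such errors, up to an error floor.

Both works extend the argument of \citet{xiao2022}, which also underlies later results for general parametrizations \citep{alfano2023} and finite horizons \citep{barua2026}. In the version of \citet{alfano2022}, the shortest we know for this theorem, the three-point descent lemma is averaged over the visitation distribution of the optimal policy and split into two terms. A policy improvement lemma moves one term to the visitation distribution of the new iterate, at the cost of an iteration-dependent mismatch coefficient. Approximate monotonicity of the values then allows this coefficient to be replaced by a uniform one. Along the way the approximation error is bounded three times, under two different distributions.

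Other simple analyses of NPG lead to different statements. \citet{liu2024} treat exact tabular updates, and \citet{johnson2023} use step sizes adapted to the current policy. \citet{nanda2026} use the monotonicity and contraction of Bellman operators, and also cover linear function approximation. For step sizes that grow by a factor $1/(1-\beta)$ they obtain the distribution-free rate $1-(1-\gamma)\beta$, where $\gamma$ is the discount factor. The theorem considered here asserts the rate $1-\beta$ when $1/\beta$ is the distribution mismatch coefficient.

Our proof works from the start under one distribution, that of the new iterate $\pi^{t+1}$. We put the change of measure inside the policy with which $\pi^{t+1}$ is compared, taking a mixture $\bar\pi$ of $\pi^t$ and $\pi^\star$ whose weight is proportional to the ratio of the two visitation distributions. The normalized optimality gaps $\Delta_t$ then satisfy the identity
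\[
\Delta_{t+1}-\Big(1-\frac1{\nu_\mu}\Big)\Delta_t=\E_{s\sim d^{t+1}_\mu}\langle Q^t_s,\bar\pi_s-\pi^{t+1}_s\rangle,
\]
where $\nu_\mu$ is the mismatch coefficient. The contraction factor appears before any term has been estimated. Approximate monotonicity and the iteration-dependent coefficients are thus not needed, and the approximation error enters once. In particular, the two hypotheses of \citet{alfano2022} that control errors under the distribution of the optimal policy can be dropped.

Several ingredients come from earlier work. The potential function that ends the proof is that of \citet{xiao2022}. Reading the update as a log-likelihood ratio, and splitting the error into bias and statistical parts, follow \citet{agarwal2021}. Mixtures of policies serve as updates in conservative policy iteration \citep{kakade2002} and, with state-dependent weights, in safe policy iteration \citep{pirotta2013}. Comparing a step with a point between the iterate and the optimum is a classical device \citep{nesterov2013}, which \citet{zhang2020} apply to occupancy measures. Our contribution is the choice of mixing weight and the resulting identity, which we have not seen used for NPG.

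Section~\ref{sec:setting} fixes the setting and Section~\ref{sec:npg} describes the update. The theorem is stated in Section~\ref{sec:main} and proved in Section~\ref{sec:analysis}, and Section~\ref{sec:conc} concludes.

\section{Setting}
\label{sec:setting}
We work with a Markov decision process that has a possibly infinite state space $\S$, a finite action space $\A$, transition kernel $P$, rewards $r(s,a)\in[0,1]$, discount factor $\gamma\in(0,1)$ and initial distribution $\mu$. A policy $\pi$ assigns to each state $s$ a probability vector $\pi_s=\pi(\cdot|s)$ on $\A$. All functions and policies are measurable. With $(s_k,a_k)_{k\ge0}$ a trajectory of $\pi$, set
\[
Q^\pi(s,a)=\E\Big[\sum_{k\ge0}\gamma^kr(s_k,a_k)\,\Big|\,s_0=s,\ a_0=a\Big],\qquad V^\pi(s)=\langle Q^\pi_s,\pi_s\rangle,
\]
where $f_s$ stands for the vector $f(s,\cdot)\in\R^\A$. Let $\pi^\star$ maximize $V^\pi(\mu)=\E_{s\sim\mu}V^\pi(s)$.

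The state visitation distribution is $d^\pi_\mu=(1-\gamma)\sum_{k\ge0}\gamma^k\,\mathrm{Law}(s_k)$, with $s_0\sim\mu$. For a distribution $\rho$ on $\S\times\A$, its state-action analogue is $d^\pi_\rho=(1-\gamma)\sum_{k\ge0}\gamma^k\,\mathrm{Law}(s_k,a_k)$, with $(s_0,a_0)\sim\rho$. Keeping only the term $k=0$ gives
\begin{equation}
\label{eq:lower}
d^\pi_\mu\ge(1-\gamma)\mu,\qquad d^\pi_\rho\ge(1-\gamma)\rho.
\end{equation}
We use the performance difference lemma of \citet{kakade2002}: for all policies $\pi$ and $\pi'$,
\begin{equation}
\label{eq:pdl}
(1-\gamma)\big(V^{\pi'}(\mu)-V^{\pi}(\mu)\big)=\E_{s\sim d^{\pi'}_\mu}\langle Q^\pi_s,\pi'_s-\pi_s\rangle.
\end{equation}
Indeed, along a trajectory of $\pi'$ started from $\mu$, the mean of $\langle Q^\pi_{s_k},\pi'_{s_k}-\pi_{s_k}\rangle$ equals that of $r(s_k,a_k)+\gamma V^\pi(s_{k+1})-V^\pi(s_k)$. Multiplying by $(1-\gamma)\gamma^k$ and summing over $k$ gives \eqref{eq:pdl}.

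\subsection{Notation}
Superscripts $t$ and $\star$ refer to the iterate $\pi^t$ and to $\pi^\star$, as in $Q^t$, $d^t_\mu$ and $V^\star$. For a distribution $v$ on $\S\times\A$, write $\norm{f}_v^2=\E_{(s,a)\sim v}f(s,a)^2$. Let $v_t$ be the product of $d^t_\mu$ and the uniform distribution on $\A$. With $\KL(p,q)=\sum_ap_a\log(p_a/q_a)\ge0$, set
\[
\Delta_t=(1-\gamma)\big(V^\star(\mu)-V^t(\mu)\big)\le1,\qquad \KL^\star_t=\E_{s\sim d^\star_\mu}\KL(\pi^\star_s,\pi^t_s).
\]

\section{Natural policy gradient and log-likelihood ratios}
\label{sec:npg}
\textit{Policy class} --- Given features $\phi:\S\times\A\to\R^d$, the log-linear policy with parameter $\theta\in\R^d$ is $\pi_\theta(a|s)\propto\exp(\theta^\top\phi(s,a))$.

\medskip\noindent
\textit{Update} --- From any $\theta_0$, NPG with step sizes $\eta_t>0$ produces the policies $\pi^t=\pi_{\theta_t}$ by
\begin{equation}
\label{eq:npg}
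\theta_{t+1}=\theta_t+\eta_t\widehat w_t,
\end{equation}
where $\widehat Q^t=\widehat w_t^\top\phi$ is an estimate of $Q^t$. Thus $\eta_t\widehat Q^t_s$ and the log-likelihood ratio $g^t_s:=\log(\pi^{t+1}_s/\pi^t_s)$ differ by a constant that does not depend on the action. By the definition of $\KL$, every probability vector $p$ on $\A$ satisfies
\begin{equation}
\label{eq:ratio}
\langle g^t_s,p\rangle=\KL(p,\pi^t_s)-\KL(p,\pi^{t+1}_s).
\end{equation}

\section{Main result}
\label{sec:main}
We first list the hypotheses and then state the theorem. Throughout, fix a number of iterations $T\ge0$ and a distribution $\rho$ on $\S\times\A$.

\subsection{Linear function approximation}
Let $w_t$ minimize $w\mapsto\norm{Q^t-w^\top\phi}_{d^t_\rho}$. The first assumption concerns the quality of this best linear fit, and the second concerns how well $\widehat w_t$ estimates it.

\begin{assumption}[Bias error]
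\label{ass:bias}
For all $t<T$, $\ \norm{Q^t-w_t^\top\phi}^2_{v_{t+1}}\le\ebias$.
\end{assumption}

\begin{assumption}[Statistical error]
\label{ass:stat}
For all $t<T$, $\ \norm{(w_t-\widehat w_t)^\top\phi}^2_{d^t_\rho}\le\estat$.
\end{assumption}

\subsection{Linear convergence}
The other two assumptions ask that $\mu$ cover the states visited by $\pi^\star$ and that $\rho$ cover the feature space.

\begin{assumption}[Distribution mismatch]
\label{ass:mismatch}
The distribution $d^\star_\mu$ has a bounded density with respect to $\mu$. We set $\nu_\mu=\frac1{1-\gamma}\norm{d^\star_\mu/\mu}_\infty$.
\end{assumption}

Since $d^\star_\mu$ and $\mu$ both have mass one, $\nu_\mu\ge1/(1-\gamma)>1$.

\begin{assumption}[Relative condition number]
\label{ass:cond}
For all $t<T$ and $w\in\R^d$, $\ \norm{w^\top\phi}^2_{v_{t+1}}\le\kappa\norm{w^\top\phi}^2_\rho$.
\end{assumption}

\begin{theorem}[Linear convergence of log-linear NPG]
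\label{thm}
Under Assumptions~\ref{ass:bias}--\ref{ass:cond}, run the update \eqref{eq:npg} with
\[
\eta_0\ge\frac{1-\gamma}{\gamma}\KL^\star_0,\qquad \eta_{t+1}\ge\frac{\nu_\mu}{\nu_\mu-1}\,\eta_t\quad\text{for all }t.
\]
Then
\[
V^\star(\mu)-V^T(\mu)\le\Big(1-\frac1{\nu_\mu}\Big)^T\frac2{1-\gamma}+\sqrt2\,\nu_\mu\sqrt{\frac{|\A|\kappa\estat}{(1-\gamma)^3}}+\sqrt2\,\nu_\mu\frac{\sqrt{|\A|\ebias}}{1-\gamma}.
\]
\end{theorem}

This contains Theorem~4.7 of \citet{alfano2022}, where the condition on $\eta_0$ is printed with $\KL^\star_t$ and is needed only at $t=0$. They assume in addition that the inequalities in Assumptions~\ref{ass:bias} and~\ref{ass:cond} hold under the product of $d^\star_\mu$ and the uniform distribution on $\A$. They state the bound with $2$ in place of $\sqrt2$, while the final recursion in their proof yields $4$.

\begin{remark}[Sharpness of the constant]
No smaller absolute constant can replace $\sqrt2$ in the statistical term. Take one state, two actions with rewards $1$ and $0$, the standard basis of $\R^2$ as features, and $\rho$ uniform. Then $w_t=Q^t$, $\ebias=0$, $\kappa=1$ and $\nu_\mu=1/(1-\gamma)$. Let $\widehat w_t=w_t+(-c,c)$ with $c>1/2$, so that $\estat=c^2$. Step $t$ raises the log-odds of the worse action by $(2c-1)\eta_t$, so the optimality gap tends to $1/(1-\gamma)$. The bound tends to $2c(1-\gamma)^{-5/2}$, and the ratio of the two limits tends to $1$ as $c\downarrow1/2$ and $\gamma\downarrow0$.
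\end{remark}

\section{Analysis}
\label{sec:analysis}
Assumptions~\ref{ass:bias}, \ref{ass:stat} and~\ref{ass:cond} serve only to bound the error $e^t=Q^t-\widehat Q^t$, which we do first.

\begin{lemma}
\label{lem:err}
For all $t<T$,
\[
\E_{s\sim d^{t+1}_\mu}\norm{e^t_s}_2\le\delta:=\sqrt{|\A|\ebias}+\sqrt{\frac{|\A|\kappa\estat}{1-\gamma}}.
\]
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:err}]
Let $f=(w_t-\widehat w_t)^\top\phi$. By Jensen's inequality, the triangle inequality and Assumption~\ref{ass:bias}, the left-hand side is at most $\sqrt{|\A|}\,\norm{e^t}_{v_{t+1}}\le\sqrt{|\A|}\,(\sqrt{\ebias}+\norm{f}_{v_{t+1}})$. Assumption~\ref{ass:cond}, \eqref{eq:lower} and Assumption~\ref{ass:stat} give, in this order,
\[
\norm{f}^2_{v_{t+1}}\le\kappa\norm{f}^2_\rho\le\frac{\kappa}{1-\gamma}\norm{f}^2_{d^t_\rho}\le\frac{\kappa\estat}{1-\gamma}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
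Write $\nu=\nu_\mu$ and fix $t<T$. Assumption~\ref{ass:mismatch} and \eqref{eq:lower} give $d^\star_\mu/\nu\le(1-\gamma)\mu\le d^{t+1}_\mu$. Hence there is a density $\lambda:\S\to[0,1]$ with $\lambda\,d^{t+1}_\mu=d^\star_\mu/\nu$. Define the policy
\[
\bar\pi_s=(1-\lambda_s)\pi^t_s+\lambda_s\pi^\star_s.
\]
Since $\bar\pi_s-\pi^{t+1}_s=\lambda_s(\pi^\star_s-\pi^t_s)-(\pi^{t+1}_s-\pi^t_s)$, applying \eqref{eq:pdl} to each of the two terms gives
\begin{equation}
\label{eq:identity}
\E_{s\sim d^{t+1}_\mu}\langle Q^t_s,\bar\pi_s-\pi^{t+1}_s\rangle=\frac{\Delta_t}{\nu}-(\Delta_t-\Delta_{t+1}).
\end{equation}

We bound the integrand. Up to an additive constant, which is orthogonal to $\bar\pi_s-\pi^{t+1}_s$, the vector $Q^t_s$ equals $g^t_s/\eta_t+e^t_s$. By \eqref{eq:ratio} we have $\langle g^t_s,\pi^t_s\rangle\le0\le\langle g^t_s,\pi^{t+1}_s\rangle$, so $\langle g^t_s,\bar\pi_s-\pi^{t+1}_s\rangle\le\lambda_s\langle g^t_s,\pi^\star_s\rangle$. Probability vectors satisfy $\norm{p-q}_2^2\le\norm{p}_2^2+\norm{q}_2^2\le2$, so $\langle e^t_s,\bar\pi_s-\pi^{t+1}_s\rangle\le\sqrt2\,\norm{e^t_s}_2$. Together with \eqref{eq:ratio} for $p=\pi^\star_s$, these two bounds give
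\[
\langle Q^t_s,\bar\pi_s-\pi^{t+1}_s\rangle+\frac{\lambda_s}{\eta_t}\KL(\pi^\star_s,\pi^{t+1}_s)\le\frac{\lambda_s}{\eta_t}\KL(\pi^\star_s,\pi^t_s)+\sqrt2\,\norm{e^t_s}_2.
\]
Every term is bounded or nonnegative, so we may integrate against $d^{t+1}_\mu$. By \eqref{eq:identity}, the definition of $\lambda$ and Lemma~\ref{lem:err},
\begin{equation}
\label{eq:step}
\Delta_{t+1}+\frac{\KL^\star_{t+1}}{\nu\eta_t}\le\Big(1-\frac1\nu\Big)\Delta_t+\frac{\KL^\star_t}{\nu\eta_t}+\sqrt2\,\delta.
\end{equation}

Let $\Phi_t=\Delta_t+\KL^\star_t/((\nu-1)\eta_t)$. The right-hand side of \eqref{eq:step} equals $(1-1/\nu)\Phi_t+\sqrt2\,\delta$, and the left-hand side is at least $\Phi_{t+1}$ because $\nu\eta_t\le(\nu-1)\eta_{t+1}$. Moreover $\Phi_0\le2$, as $\Delta_0\le1$ and $\KL^\star_0/\eta_0\le\gamma/(1-\gamma)\le\nu-1$. Iterating and summing the geometric series,
\[
\Delta_T\le\Phi_T\le2\Big(1-\frac1\nu\Big)^T+\sqrt2\,\nu\delta.
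\]
Dividing by $1-\gamma$ gives the theorem.
\end{proof}

\section{Conclusion}
\label{sec:conc}
Linear convergence of log-linear NPG follows from one comparison per step, between the new iterate and a mixture of the previous iterate with the optimal policy. The comparison shows that the estimate of $Q^t$ needs to be accurate only on average over the states that $\pi^{t+1}$ visits. The proof never uses the optimality of $\pi^\star$, so it applies to any comparator policy with a finite mismatch coefficient. Identity \eqref{eq:identity} does not use the update rule either, and it may shorten the analysis of other policy optimization methods.

\end{document}
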